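# Sublinear-Time MCMC Transitions Collapse the Variance of Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In a probabilistic program, a subsampled Metropolis-Hastings (MH) transition can update a parameter whose $N$ children are latent, alternating with exact updates of those children. This paper asks whether the combined chain has a stationary distribution. For the variance $\sigma^2$ of Gaussian latent variables, it often has none. There is a critical exponent $\kappa_*$ that depends on neither the data nor the likelihood. If the prior density of $\log\sigma^2$ decays like $\sigma^{2\kappa}$ as $\sigma\to0$, the chain is geometrically ergodic for $\kappa>\kappa_*$, while for $\kappa<\kappa_*$ the variance tends to zero exponentially fast, almost surely. Exact MH has $\kappa_*=0$. For the sequential $t$-test with mini-batch size $m$, we prove that $\kappa_*\sim\Gamma N/m$ as $m$ and $N/m$ grow. The constant $\Gamma$ is positive at every tolerance and diverges as the tolerance tends to zero. An inverse-gamma prior stops the collapse only at $\sigma^2=O(1/N)$.

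## 1 Introduction

Probabilistic programming systems build samplers by composing transitions for different parts of a trace. This is safe for exact transitions, because they all preserve the posterior. Chen, Mansinghka and Ghahramani (2014) added an approximate transition, which applies the sequential test of Korattikara et al. (2014) to the dependencies of a global variable. These dependencies need not be observations. In their stochastic volatility example they are latent states, which another kernel resamples given the current parameter. An error made by the test therefore changes the population that the next test will see.

Existing theory does not say where this feedback leads. Perturbation bounds apply when each step is accurate enough relative to the mixing of the exact chain (Pillai and Smith, 2014; Rudolf and Schweizer, 2018). The ergodicity result of Chen et al. assumes a compact domain, a continuous likelihood and a sufficiently small tolerance. On the negative side, Bardenet et al. (2014, 2017) showed by example that a non-normal test statistic can bias the sampler. Zhang et al. (2020) constructed targets on which inexact mini-batch methods are arbitrarily inaccurate, and Johndrow et al. (2020) proved general trade-offs between cost and accuracy. Examples in which an approximation makes an ergodic chain transient were constructed by Roberts et al. (1998) for round-off error and by Medina-Aguayo et al. (2016) for noisy MH. Hobert and Casella (1996) showed that improper priors on variance components can leave a Gibbs sampler with no stationary distribution.

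This paper shows that subsampling causes the last of these failures in standard, correctly specified models with proper priors, and for every data set. When $\sigma$ is small, the data barely influence the latent variables, so $\log\sigma^2$ moves like a random walk. Under exact MH the prior pushes this walk back up. Squared Gaussians are skewed, so the test adds a downward drift, which can be much stronger.

There are three main results. Theorem 1 gives a sharp criterion for collapse at every $N$, mini-batch size and tolerance. Theorem 2 finds the size of the critical exponent. Theorem 3 shows that no fixed smooth prior prevents collapse as $N\to\infty$. All three use an exact description of the sequential test as a composition of projections onto confidence intervals.

## 2 Background on Subsampled Transitions for Latent Scales

We consider programs in which a global variable $\sigma$ is used only as the standard deviation of $N$ Gaussian nodes. A minimal example is:

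```
[assume sig (uniform_continuous 0 10)]
[assume eta (mem (lambda (i) (normal 0 sig)))]
for i in 1...N:
  [observe (normal (eta i) 1) {x[i]}]
```

In general, let $\eta_i$ be the difference between the $i$th Gaussian node and its conditional mean. Given $\sigma$, these *innovations* are a priori independent $\mathcal N(0,\sigma^2)$ variables. Let $g(\eta)$ be the likelihood of the data, with all other random choices integrated out. We assume only that $g:\mathbb R^N\to(0,\infty)$ is bounded and continuous, so the innovations may be strongly dependent under the posterior.

Write $v=\log\sigma^2$. Its prior density $p$ is supported on a half-line $(-\infty,\bar v]$, where it is positive and continuously differentiable.

**Definition 1.** The prior has *order* $\kappa$ if $(\log p)'(v)\to\kappa$ as $v\to-\infty$.

Uniform, half-normal and half-Cauchy priors on $\sigma$ (Gelman, 2006), truncated above, have order $1/2$. A truncated gamma prior on $\sigma^2$ has order equal to its shape parameter.

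### 2.1 The Interleaved Chain

Fix a step size $h>0$, a tolerance $\epsilon\in(0,1/2)$ and a mini-batch size $m\ge2$, with $N=Km$ for an integer $K$.

**Definition 2.** One step of the *interleaved chain* $(v_t)$ consists of the following operations.

1. Draw the rest of the trace from its exact conditional law given $\sigma$ and the data.
2. Draw $\zeta\sim\mathcal N(0,h^2)$ and $u\sim\mathrm{Uniform}[0,1]$, and propose $v+\zeta$. Reject if $v+\zeta>\bar v$.
3. Otherwise accept or reject by the sequential test below.

With $X_i=\eta_i^2/\sigma^2$, the log-weights of the local sections and the MH threshold are
$$
l_i=\tfrac12\big[(1-e^{-\zeta})X_i-\zeta\big],\qquad
\mu_0=\frac1N\Big[\log u-\log\frac{p(v+\zeta)}{p(v)}\Big].
$$
The test reads the $l_i$ in uniformly random order. After $n=m,2m,\dots$ values it computes their mean $\hat\mu_n$ and sample standard deviation $s_l$. It stops when $n=N$ or
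$$
|\hat\mu_n-\mu_0|>q_n\frac{s_l}{\sqrt n}\sqrt{\frac{N-n}{N-1}},
$$
where $q_n$ is the $1-\epsilon$ quantile of Student's distribution with $n-1$ degrees of freedom. It then accepts if $\hat\mu_n>\mu_0$. This is Algorithm 2 of Chen et al. (2014). The choice $m=N$ gives exact MH.

## 3 Collapse of the Interleaved Chain

### 3.1 The Sequential Test as an Estimator

List the $X_i$ in the order in which they are read. Let $\bar X_n$ and $\hat s_n$ be the mean and sample standard deviation of the first $n$. For $n=km$ put
$$
I_k=[\bar X_n-r_k,\ \bar X_n+r_k],\qquad
r_k=q_n\frac{\hat s_n}{\sqrt n}\sqrt{\frac{N-n}{N-1}}.
$$
The last interval $I_K$ is the single point $\bar X_N$. Let $\Pi_I$ denote the nearest-point projection onto an interval $I$.

**Definition 3.** The *nested estimate* is $M=\Pi_{I_1}\circ\cdots\circ\Pi_{I_K}(\bar X_N)$.

**Lemma 1.** *Almost surely, the test accepts if and only if*
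$$
\log u<\log\frac{p(v+\zeta)}{p(v)}+\frac N2\big[(1-e^{-\zeta})M-\zeta\big].\tag{1}
$$

*Proof.* Let $x=(2\mu_0+\zeta)/(1-e^{-\zeta})$, which is almost surely not an endpoint of any $I_k$. Then $\hat\mu_n-\mu_0=\frac12(1-e^{-\zeta})(\bar X_n-x)$, and the test stops at the first $k$ with $x\notin I_k$. The output of $\Pi_{I_k}$ lies on the same side of $x$ as $\bar X_{km}$. The earlier intervals contain $x$ in their interiors, so projecting onto them does not change the side. Hence the test accepts exactly when $(1-e^{-\zeta})(M-x)>0$, which is (1). ∎

Thus the subsampled transition is exact MH with $\bar X_N$ replaced by $M$. Each projection moves a point toward the centre of the interval, so
$$
\min_iX_i\le M\le\max_iX_i.\tag{2}
$$
Since $M$ is built from maxima and minima, it is 1-Lipschitz in the endpoints for the supremum norm.

### 3.2 A Critical Exponent for the Prior

**Definition 4.** Compute $M$ from independent $\chi^2_1$ variables $X_i$, independent of $(\zeta,u)$. Set
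$$
D_\kappa=\zeta\,\mathbf 1\Big\{\log u<\kappa\zeta+\frac N2\big[(1-e^{-\zeta})M-\zeta\big]\Big\},\qquad d(\kappa)=\mathbb E D_\kappa.
$$
The *critical exponent* $\kappa_*=\kappa_*(N,m,\epsilon,h)$ is the zero of $d$.

Neither the likelihood nor the data enter this definition. The theorems below are proved in the appendices.

**Theorem 1.** *The function $d$ is continuous and strictly increasing, and has exactly one zero. For exact MH, $\kappa_*=0$. If the prior has order $\kappa$, then:*

*(a) If $\kappa<\kappa_*$, then from every starting point*
$$
t^{-1}\log\sigma_t^2\to d(\kappa)<0\quad\text{almost surely}.
$$
*In particular, the chain has no stationary distribution.*

*(b) If $\kappa>\kappa_*$, the chain is geometrically ergodic.*

**Remark.** The collapse needs both subsampling and interleaving. With the exact test, every prior of positive order gives a geometrically ergodic chain. With the innovations held fixed, (2) shows that $M\to\infty$ as $\sigma\to0$, so the approximate test pushes $\sigma$ away from zero.

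Exact resampling is not needed for $\sigma_t\to0$. It suffices that the kernel in step 1 dominate $1-\delta$ times the conditional law, for a small enough $\delta$ (Appendix A). Bounds of this form are known for particle Gibbs with many particles (Andrieu et al., 2018).

### 3.3 Size of the Critical Exponent

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $c=\Phi^{-1}(1-\epsilon)$. For independent standard normals $G_1,G_2,\dots$, let
$$
\bar G_k=\frac1k\sum_{j\le k}G_j,\qquad
Q_k=\sum_{j\le k}(G_j-\bar G_k)^2,\qquad
I_k^\infty=\Big[\bar G_k-\frac c{\sqrt k},\ \bar G_k+\frac c{\sqrt k}\Big].
$$
By the law of the iterated logarithm, some of these intervals lie strictly to the right of zero and some strictly to the left. A finite composition of projections onto intervals with empty intersection is constant. Hence $\Pi_{I_1^\infty}\circ\cdots\circ\Pi_{I_k^\infty}$ equals a constant $V$ for all large $k$. This constant is one of the endpoints, which are almost surely distinct. We can therefore write, uniquely,
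$$
V=\bar G_J-\omega c/\sqrt J,\qquad J\ge1,\quad\omega\in\{-1,1\}.
$$
For $\lambda\in(0,\infty]$, put $w(x)=|x|e^{-4x^2/\lambda^2}$ and
$$
\Gamma(\epsilon,\lambda)=\frac1{\mathbb E\,w(V)}\,
\mathbb E\left[w(V)\,\frac{(2c^2+1)+(J-1-Q_J)+\omega c\sqrt J\,V}{3J}\right].\tag{3}
$$

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$. Let $m\to\infty$ and $N/m\to\infty$, with $h$ bounded and $h\sqrt m\to\lambda\in(0,\infty]$. Then*
$$
\frac mN\,\kappa_*\to\Gamma(\epsilon,\lambda),\qquad
\Gamma(\epsilon,\lambda)\ge\frac{2c^2+1}3\cdot\frac{\mathbb E[w(V)/J]}{\mathbb E\,w(V)}>0.
$$
*Moreover, $\liminf_{\epsilon\to0}\Gamma(\epsilon,\lambda)/\sqrt{\log(1/\epsilon)}>0$.*

The theorem covers a fixed proposal ($\lambda=\infty$) as well as proposals on the scale of one mini-batch. The factor $2c^2+1$ is familiar from the skewness correction for a single $t$-statistic (Hall, 1992). The other two terms in (3) come from testing repeatedly, and the proof shows that both have nonnegative expectation.

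Theorems 1 and 2 together give the following.

**Corollary 1.** *For every $\epsilon$, $h$ and $\kappa$ there are $m_0$ and $K_0$ with the following property. If $m\ge m_0$ and $N/m\ge K_0$, then $\sigma_t\to0$ almost surely, for every likelihood $g$ and every prior of order $\kappa$.*

A bounded number of mini-batches is therefore enough to cause collapse, however large each one is.

**Remark.** At fixed $N$ and $m$, almost surely $M=\bar X_N$ for all small enough $\epsilon$. So $d$ converges to its exact counterpart, and $\kappa_*\to0$ as $\epsilon\to0$. Theorem 2 shows that this limit does not commute with the large-data limit. In the latter, a very strict test requires a prior of higher order than a loose one does.

### 3.4 Priors That Vanish Rapidly at Zero

The inverse-gamma prior has no finite order. To cover it, we fix the prior and let the data set grow.

**Definition 5.** A sequence of models is *grouped* if the innovations form groups $\eta_{(j)}$ of a fixed size $T$ and $g(\eta)=\prod_j g_0(x_j,\eta_{(j)})$, subject to two conditions:

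- The data $x_j$ lie in a metric space, and their empirical distributions are tight.
- The function $g_0$ is positive, continuous, and bounded on $\mathcal K\times\mathbb R^T$ for every compact set $\mathcal K$.

**Theorem 3.** *For every $\epsilon$ and $h$ there is an $m_0$ with the following property. Fix $m\ge m_0$, a grouped sequence of models and any prior $p$ as in Section 2. Then there are constants $\beta>0$, $\rho<1$ and $C$, and a sequence $\delta_N\to0$, such that*
$$
\mathbb E\,\sigma_t^{2\beta}\le C\rho^t+\delta_N
$$
*for all large $N$, all $t$ and all starting points. For an inverse-gamma prior on $\sigma^2$, truncated above, $\delta_N=O(N^{-\beta})$.*

Any stationary distributions therefore converge to the point mass at $\sigma=0$, whatever value generated the data. Under the inverse-gamma prior they satisfy $\sigma^2=O_P(1/N)$. Since $C$ and $\rho$ do not depend on $N$, the time needed to approach zero stays bounded as data are added.

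## 4 Examples

### 4.1 Gaussian Random Effects

In the program of Section 2, the observations are marginally $\mathcal N(0,1+\sigma^2)$. If they are generated with $\sigma_0\in(0,10)$, the posterior concentrates at $\sigma_0$. The prior has order $1/2$, so the exact interleaved chain is geometrically ergodic. Under the conditions of Corollary 1, the subsampled chain converges to $\sigma=0$.

### 4.2 Stochastic Volatility

Take states $\alpha_s=\phi\alpha_{s-1}+\eta_s$ with $\alpha_0=0$, and observations $x_s\sim\mathcal N(0,e^{\alpha_s})$. As a function of $\alpha_s$, the observation density is at most $1/(|x_s|\sqrt{2\pi e})$. So $g$ is positive, continuous and bounded whenever no observation is zero. This remains true if $\phi$ has a proper prior and is resampled with the states. Theorems 1 and 2 apply to one long series and to many short ones.

For fixed $\phi$, independent replicates of a short series almost surely form a grouped sequence, with data space $(\mathbb R\setminus\{0\})^T$. Chen et al. (2014) use such replicates with an inverse-gamma prior. Theorem 3 shows that the chain of Definition 2 is inconsistent in this design. It makes no claim about their particular run, which had $N=1000$, $\epsilon=10^{-3}$ and a prior concentrated near the true value.

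## 5 Discussion

Near $\sigma=0$, the data give almost no restoring force, and a small asymmetry in the test determines the long-run behavior of the chain. A normality check on the test statistic is a weak safeguard against this. The statistic becomes normal as $m$ grows, yet Corollary 1 holds for arbitrarily large $m$.

The analysis also gives a repair. The exponent $\kappa_*$ depends only on the settings of the algorithm, so it can be computed in advance from Definition 4. Adding $\kappa_*\zeta$ to the log-weight of the global section raises the order of the prior by $\kappa_*$. By Theorem 1 this restores geometric ergodicity for every prior of positive order, although it does not make the chain exact. Alternatively, a non-centered program (Papaspiliopoulos et al., 2007) removes the scale-invariant local sections on which the argument rests.

Some cases remain open. We have not treated $\kappa=\kappa_*$, or the size of $\kappa_*$ when $h\sqrt m\to0$. The thresholds $m_0$ and $K_0$ are not explicit, and we do not know whether $\kappa_*>0$ for every $m<N$.

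## Appendix A. Proof of Theorem 1

**The function $d$.** Integrating over $u$ gives
$$
d(\kappa)=\mathbb E\Big[\zeta\min\Big\{1,\exp\Big(\kappa\zeta+\tfrac N2\big[(1-e^{-\zeta})M-\zeta\big]\Big)\Big\}\Big].
$$
The integrand is continuous and nondecreasing in $\kappa$, and bounded by $|\zeta|$. It is strictly increasing wherever the exponent is negative. Since $M>0$, this is the case for all sufficiently negative $\zeta$. So $d$ is continuous and strictly increasing. Its limits at $\pm\infty$ are $\pm\mathbb E|\zeta|/2$, so it has one zero.

Suppose $m=N$ and $\kappa=0$. The acceptance probability given $\zeta$ is then $\int\min(f_0,f_\zeta)$, where $f_\zeta$ is the density of $\mathcal N(0,e^\zeta I_N)$. By rescaling, this is even in $\zeta$. Hence $d(0)=0$.

**Two properties of the kernel.** Let $P$ be the transition kernel and $\Delta$ the increment of $v$ in one step.

(i) The conditional density of $\eta/\sigma$ at $z$ is proportional to $g(\sigma z)e^{-|z|^2/2}$. By dominated convergence, it tends to the standard normal density in $L^1$ as $v\to-\infty$. Also $\log p(v+\zeta)-\log p(v)\to\kappa\zeta$. By Lemma 1, the law of $\Delta$ converges in total variation to that of $D_\kappa$. Since $|\Delta|\le|\zeta|$, its mean and all its exponential moments converge too.

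(ii) The probability that $\max_iX_i\le1$ is positive and continuous in $v$. On that event $0<M\le1$ by (2). So the acceptance probability is bounded below when $v$ and $v+\zeta$ range over compact subsets of $(-\infty,\bar v]$. Uniformly for $v$ in such a set, $P(v,\cdot)$ therefore dominates a multiple of Lebesgue measure on any given compact subinterval.

**Part (a).** Since $d(\kappa)<0$, there is $\beta>0$ with $\mathbb Ee^{\beta D_\kappa}<1$. By (i), there are $v_0<\bar v$ and $\rho_1<1$ such that $\mathbb E_ve^{\beta\Delta}\le\rho_1$ for $v\le v_0$. Put
$$
\Psi(v)=\min\{1,e^{\beta(v-v_0)}\}.\tag{4}
$$
Then $P\Psi\le\rho_1\Psi$ on $(-\infty,v_0]$. By (ii), from any $v\in[v_0,\bar v]$ the chain moves below $v_0-1$ with probability at least some $p_1>0$. At such points $\Psi=1$ and $P\Psi\le1-p_1(1-e^{-\beta})$.

Hence $P\Psi\le\rho\Psi$ everywhere, for some $\rho<1$. It follows that $\mathbb E\sum_t\Psi(v_t)<\infty$, so $v_t\to-\infty$ almost surely. By (i), the conditional means of the increments then converge to $d(\kappa)$. Their conditional variances are at most $h^2$, so the martingale strong law gives $v_t/t\to d(\kappa)$.

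If the latent kernel only dominates $1-\delta$ times the conditional law, the two bounds on $\Psi$ hold conditionally on the whole past. The constants become $\rho_1+\delta\,\mathbb Ee^{\beta|\zeta|}$ and $(1-\delta)p_1$. For small $\delta$ we again get $v_t\to-\infty$.

**Part (b).** Choose $\beta>0$ with $\mathbb Ee^{-\beta D_\kappa}<1$, and let $\tilde\Psi(v)=e^{\beta(\bar v-v)}\ge1$. By (i),
$$
P\tilde\Psi\le\rho\tilde\Psi+C\,\mathbf 1_{[v_0,\bar v]}
$$
for some $\rho<1$, $C$ and $v_0$. By (ii), the chain is irreducible and aperiodic, and $[v_0,\bar v]$ is a small set. Geometric drift to a small set implies geometric ergodicity (Meyn and Tweedie, 2009, Theorem 15.0.1). ∎

## Appendix B. Proof of Theorem 2

We first expand $M$ around a symmetric variable and then expand $d$. The last two steps bound the resulting constant.

### B.1 Expansion of the Nested Estimate

Let $\xi_i=(X_i-1)/\sqrt2$, which has mean $0$, variance $1$ and third moment $2\sqrt2$. With sums over the $j$th mini-batch, put
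$$
A_j=m^{-1/2}\sum\xi_i,\qquad B_j=m^{-1/2}\sum(\xi_i^2-1-2\sqrt2\,\xi_i).
$$
Let $F_m$ be the distribution function of $A_j$, and realize the independent normals as $G_j=\Phi^{-1}(F_m(A_j))$.

We use two classical results. The Edgeworth expansion (Feller, 1971, XVI.4) states that, uniformly in $x$,
$$
F_m(x)=\Phi(x)-\frac{\sqrt2}{3\sqrt m}(x^2-1)\varphi(x)+o(m^{-1/2}).
$$
The quantile inequality for summands with an exponential moment (Komlós et al., 1975; Mason and Zhou, 2012) gives constants $C,a_0>0$ such that $|A_j-G_j|\le C(1+A_j^2)/\sqrt m$ whenever $|A_j|\le a_0\sqrt m$. The complementary event has exponentially small probability. Consequently
$$
\sqrt m\,(A_j-G_j)=\tfrac{\sqrt2}3(G_j^2-1)+o_P(1),\tag{5}
$$
and all moments of the left side are bounded in $m$.

The summands of $A_j$ and $B_j$ are uncorrelated. By the central limit theorem, $(G_j,B_j)$ converges in law to a pair of independent centered normals. Write $\bar A_k$ and $\bar B_k$ for averages over $j\le k$, and let $s_k=\hat s_{km}/\sqrt2$. For fixed $k$, the delta method gives
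$$
\sqrt m\,(s_k-1)=\sqrt2\,\bar G_k+\tfrac12\bar B_k+o_P(1).\tag{6}
$$

The variable $W=\sqrt{m/2}\,(M-1)$ is the nested projection for the intervals $[\bar A_k-b_ks_k,\ \bar A_k+b_ks_k]$, $k\le K$, where
$$
b_k=\frac{q_{km}}{\sqrt k}\sqrt{\frac{N-km}{N-1}}.
$$
The $b_k$ are uniformly bounded, and $b_k\to c/\sqrt k$ for fixed $k$. Let $V_N$ be the nested projection for the intervals $[\bar G_k-b_k,\ \bar G_k+b_k]$, $k\le K$. Its law is exactly symmetric, and $|V_N|\le|G_1|+b_1$. Set $\Xi_N=\sqrt m\,(W-V_N)$.

**Lemma 2.** *All moments of $\Xi_N$ are bounded, and $(V_N,\Xi_N)$ converges in law to $(V,\Xi)$, where*
$$
\Xi=\frac{\sqrt2}{3J}\sum_{j\le J}(G_j^2-1)-\frac{\omega c}{\sqrt J}\Big(\sqrt2\,\bar G_J+\tfrac12\bar B_J\Big).
$$
*In this limit the $B_j$ are centered normals independent of the $G_j$.*

*Proof.* By the Lipschitz property,
$$
|W-V_N|\le\sup_k|\bar A_k-\bar G_k|+C\sup_k|s_k^2-1|.
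$$
Sample means and unbiased sample variances are reverse martingales. By Doob's inequality, for $r>1$ the $L^r$ norm of the right side is at most a constant times $\|A_1-G_1\|_r+\|s_1^2-1\|_r=O(m^{-1/2})$. This bounds the moments.

Given $\delta>0$, choose $k$ so that $I_1^\infty\cap\dots\cap I_k^\infty=\emptyset$ with probability at least $1-\delta$. With probability tending to one, the first $2k$ endpoints appear in the same order in the three families that define $W$, $V_N$ and $V$. That order determines whether the intersection is empty and, if so, which endpoint the nested projection selects.

Outside an event of probability $\delta+o(1)$, we therefore have
$$
W-V_N=\bar A_J-\bar G_J-\omega b_J(s_J-1),\qquad J\le k.
$$
Apply (5) and (6), and let $\delta\to0$. ∎

### B.2 Expansion of the Drift

Fix $\vartheta\in\mathbb R$ and take $\kappa=\vartheta N/m$. Put
$$
a=1-2\vartheta/m,\qquad y=\log(M/a),\qquad U=-\log u,\qquad\psi(x)=e^x-1-x.
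$$
The exponent in Definition 4 equals $\frac{Na}2[\psi(y)-\psi(y-\zeta)]$. So a proposal is accepted exactly when
$$
2m\,\psi(y-\zeta)<S^2,\qquad\text{where } S=\sqrt{2m\psi(y)+\tau},\quad\tau=\frac{4Um}{Na}.
$$
Since $\psi$ is convex, this says that $\sqrt m\,\zeta$ lies in an interval $(z_-,z_+)$. Define the even function $H(z)=\int_0^z x\,e^{-x^2/(2mh^2)}\,dx$. Integrating over $\zeta$ gives
$$
\sqrt{2\pi}\,hm\,d(\kappa)=\mathbb E[H(z_+)-H(z_-)].\tag{7}
$$

Let $\mathcal E$ be the event $|V_N|+|\Xi_N|+U\le m^{1/10}$. By Lemma 2, $\mathbb P(\mathcal E^c)$ decays faster than every power of $m$. Since $0\le H\le mh^2$ and $h$ is bounded, $\mathcal E^c$ contributes $o(m^{-1/2})$ to every expectation of $H$ below.

We now work on $\mathcal E$. Write $O_*(x)$ for a quantity bounded by $x$ times a fixed polynomial in $|V_N|$, $|\Xi_N|$ and $U$. Put
$$
Y=\sqrt2\,V_N,\qquad R=\sqrt2\,\Xi_N-V_N^2+2\vartheta,\qquad S_0=\sqrt{Y^2+\tau}.
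$$
Taylor expansion gives
$$
\sqrt m\,y=Y+\frac R{\sqrt m}+O_*(m^{-1}),\qquad
\operatorname{sgn}(y)\sqrt{2m\psi(y)}=Y+\frac{R+Y^2/6}{\sqrt m}+O_*(m^{-1}).
$$
The map $x\mapsto\sqrt{x^2+\tau}$ is 1-Lipschitz, so $\sqrt m\,(S-S_0)=O_*(1)$. Because $\tau\to0$ in probability and $V\ne0$ almost surely,
$$
\sqrt m\,(S-S_0)=\operatorname{sgn}(Y)\,(R+Y^2/6)+o_P(1).
$$
For small $s$, the roots of $2\psi(x)=s^2$ are $\pm s-s^2/6+O(s^3)$. Therefore
$$
z_\pm=\sqrt m\,y\pm S+\frac{S^2}{6\sqrt m}+O_*(m^{-1})=Y\pm S_0+\frac{R_\pm}{\sqrt m},
$$
where $R_\pm=O_*(1)$ and
$$
R_\pm=(1\pm\operatorname{sgn}Y)(R+Y^2/6)+o_P(1).
$$

The leading term $H(Y+S_0)-H(Y-S_0)$ is odd in $Y$. Its expectation is exactly zero, because $Y$ is symmetric and independent of $U$.

Apply the mean value theorem to the remainder. We have $|H'(z)|\le|z|$, and $H'(z)\to ze^{-z^2/(2\lambda^2)}$ locally uniformly. So $\sqrt m$ times the remainder is $O_*(1)$, hence uniformly integrable, and it equals
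$$
4|Y|e^{-2Y^2/\lambda^2}(R+Y^2/6)+o_P(1).
$$
By (7) and Lemma 2,
$$
\sqrt{2\pi}\,h\,m^{3/2}\,d(\vartheta N/m)\to8\sqrt2\;\mathbb E[w(V)(\vartheta-Z)],\qquad Z=\frac{V^2}3-\frac\Xi{\sqrt2}.
$$
Given the $G_j$, the term $\bar B_J$ has mean zero. Substituting $\sum_{j\le J}G_j^2=J\bar G_J^2+Q_J$ and $\bar G_J=V+\omega c/\sqrt J$ gives
$$
\mathbb E[Z\mid G]=\frac{(2c^2+1)+(J-1-Q_J)+\omega c\sqrt J\,V}{3J}.
$$
Each term has moments of all orders, since $|V|\le|G_1|+c$ and $Q_J/J\le\sup_kk^{-1}\sum_{j\le k}G_j^2$. Thus $\Gamma$ is finite and
$$
\sqrt{2\pi}\,h\,m^{3/2}\,d(\vartheta N/m)\to8\sqrt2\,(\vartheta-\Gamma)\,\mathbb E\,w(V).\tag{8}
$$
Since $d$ is increasing, $m\kappa_*/N\to\Gamma$.

### B.3 Positivity of the Constant

We show that the second and third terms of (3) have nonnegative expectation on each event $\{J=k,\omega=1\}$. The symmetry $G\mapsto-G$ then covers $\omega=-1$.

Let $L_k=\bar G_k-c/\sqrt k$. Up to a null set, $\{J=k,\omega=1\}=E_1\cap E_2$, where:

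- $E_1$ is the event that $L_k\in I_j^\infty$ for all $j<k$.
- $E_2$ is the event that the first interval $I_j^\infty$ with $j>k$ that omits $L_k$ lies to its left.

Indeed, by the argument of Lemma 1, $E_2$ says that the input to the $k$th projection is below $L_k$. The event $E_1$ says that no earlier projection moves $L_k$.

The residual vector $e=(G_j-\bar G_k)_{j\le k}$ is standard normal in a subspace of dimension $k-1$, with $|e|^2=Q_k$. It is independent of $(\bar G_k,G_{k+1},G_{k+2},\dots)$, which determines $L_k$ and $E_2$. In terms of $e$,
$$
E_1=\Big\{\Big|\frac1j\sum_{i\le j}e_i+\frac c{\sqrt k}\Big|\le\frac c{\sqrt j}\ \text{ for all }j<k\Big\}.
$$

**Second term.** This set is convex and contains the origin. Given the direction of $e$, its indicator is thus nonincreasing in $|e|$. The length of $e$ is independent of its direction, and $\mathbb EQ_k=k-1$. Chebyshev's association inequality gives $\mathbb E[(k-1-Q_k);E_1]\ge0$. By independence,
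$$
\mathbb E[w(V)(k-1-Q_k);E_1\cap E_2]=\mathbb E[(k-1-Q_k);E_1]\;\mathbb E[w(L_k);E_2]\ge0.
$$

**Third term.** Given $L_k=x$, the walk $T_j=\sum_{i\le j}(G_i-x)$, $j\ge k$, starts at $c\sqrt k$ and has drift $-x$. The event $E_2$ says that it leaves $[-c\sqrt j,c\sqrt j]$ through the lower boundary. Call this probability $P_k(x)$. On $E_1\cap E_2$, the variable $V$ has sub-probability density
$$
f_k(x)=\mathbb P(E_1)\,\sqrt k\,\varphi(c+x\sqrt k)\,P_k(x).
$$
Let $x>0$. Up to time $j$, the likelihood ratio of drift $x$ to drift $-x$ is $e^{2x(T_j-T_k)}$. At a lower exit, $T_j-T_k\le-2c\sqrt k$. Hence $P_k(-x)\le e^{-4cx\sqrt k}P_k(x)$.

Since $\varphi(c-x\sqrt k)=e^{2cx\sqrt k}\varphi(c+x\sqrt k)$, we get $f_k(-x)\le f_k(x)$. As $w$ is even, $\int xw(x)f_k(x)\,dx\ge0$.

Dropping these two terms from (3) gives the lower bound in the theorem.

### B.4 Small Tolerances

Let $c$ be large, and let $C_1,C_2,\dots$ denote positive absolute constants.

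**Upper bound on $\mathbb E\,w(V)$.** If $V>x>0$, then the first interval that omits $x$ lies to its right. So $V_+\le\sup_k(L_k)_+$. We use the bound $\mathbb E(G_1-c)_+\le\varphi(c)/c^2$. The indices $k\le c^2$ then contribute at most
$$
\sum_{k\le c^2}k^{-1/2}\varphi(c)/c^2\le2\varphi(c)/c.
$$

For larger indices, use time inversion to write $\bar G_k=\mathcal B(1/k)$ with $\mathcal B$ a Brownian motion. Let $t_i=c^{-2}(1+c^{-2})^{-i}$ for $i\ge0$, and $c'=c(1+c^{-2})^{-1/2}$. Note that $c'^2\ge c^2-1$. By the reflection principle, the indices with $1/k\in[t_{i+1},t_i]$ contribute at most
$$
\mathbb E\Big(\max_{t\le t_i}\mathcal B(t)-c'\sqrt{t_i}\Big)_+=2\sqrt{t_i}\;\mathbb E(G_1-c')_+\le C_1\sqrt{t_i}\,\frac{\varphi(c)}{c^2}.
$$
Since $\sum_i\sqrt{t_i}\le C_2c$ and $V$ is symmetric, $\mathbb E\,w(V)\le\mathbb E|V|\le C_3\varphi(c)/c$.

**Lower bound on $\mathbb E[w(V)/J]$.** The event $L_1\in[1/c,2/c]$ has probability at least $e^{-4}\varphi(c)/c$. Given $L_1=x$ in this range, an upper exit of the walk at time $i+1$ requires a standard normal to exceed
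$$
\frac{c(\sqrt{i+1}-1)+ix}{\sqrt i}\ge0.4c+\frac{\sqrt i}c.
$$
Summing over $i\ge1$, the probability of an upper exit is at most $2c^2e^{-0.08c^2}$, which tends to zero. Otherwise $J=1$ and $V=x$, and $w(x)\ge1/(2c)$ for large $c$. So $\mathbb E[w(V)/J]\ge C_4\varphi(c)/c^2$.

The lower bound from B.3 now gives $\Gamma\ge C_5c$ for large $c$. Finally, $c\sim\sqrt{2\log(1/\epsilon)}$ as $\epsilon\to0$. ∎

## Appendix C. Proof of Theorem 3

Take $\vartheta=\Gamma(\epsilon,\infty)/2$ and $\kappa_N=\vartheta N/m$. The limit (8) holds along every sequence with $m\to\infty$ and $N/m\to\infty$. So there is an $m_0$ such that, for each fixed $m\ge m_0$, $d(\kappa_N)$ is bounded above by a negative constant for all large $N$. Since $|D_{\kappa_N}|\le|\zeta|$, there are $\beta>0$ and $\rho_0<1$, independent of $N$, with
$$
\mathbb Ee^{\beta D_{\kappa_N}}\le\rho_0.
$$
Choose $\delta>0$ so that $\mathbb E[e^{\beta|\zeta|};F]\le(1-\rho_0)/2$ for every event $F$ with $\mathbb P(F)\le\delta$. Choose $L$ with $\mathbb P(|\zeta|>L)\le\delta/3$, and put
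$$
\underline v_N=\inf\{v\le\bar v:\ (\log p)'\le\kappa_N/2\text{ on }[v-L,\bar v]\}.
$$
Then $\underline v_N\to-\infty$, with the value $-\infty$ allowed. For an inverse-gamma prior, $(\log p)'(v)=b_0e^{-v}-b_1$ with constants $b_0,b_1>0$, so $\underline v_N=-\log N+O(1)$.

**The first sections read.** Fix $n$. By tightness, for a large compact set $\mathcal K$ and large $N$, the first $n$ sections read come from distinct groups with data in $\mathcal K$, with probability as close to one as we wish. Given $\sigma$, the groups are independent. The standardized innovations of a group with data $x$ have density proportional to $g_0(x,\sigma z)e^{-|z|^2/2}$. Uniformly in $x\in\mathcal K$, this density has two properties:

(i) It converges in $L^1$ to the standard normal density as $\sigma\to0$.

(ii) Its mass on any fixed neighborhood of zero is bounded below, uniformly for $v\le\bar v$.

We bound $P\Psi$ in three regions, with $\Psi$ as in (4) and $v_0$ chosen below.

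**Middle region.** Let $M^\circ$ be the nested estimate for independent $\chi^2_1$ variables. For those variables, choose $k$, independently of $N$, so that
$$
\mathbb P\big(2r_k>\vartheta e^{-L}/m\big)\le\delta/3.
$$
By (i), there is $v_0\le\bar v-L$ with the following property. For $v\le v_0$ and large $N$, the first $km$ values read by the chain can be coupled to equal the independent ones with probability at least $1-\delta/3$. When they are equal, both estimates are images of points of the same interval $I_k$ under the same 1-Lipschitz map. Hence $|M-M^\circ|\le2r_k$.

Use the same $(\zeta,u)$ in both tests. Let $\Lambda$ be the right side of (1), and $\Lambda^\circ$ the corresponding exponent for $D_{\kappa_N}$. For $\underline v_N<v\le v_0$, outside an event of probability $\delta$,
$$
\frac{\Lambda-\Lambda^\circ}\zeta\le-\frac{\kappa_N}2+\frac N2e^L|M-M^\circ|\le0.
$$
For either sign of $\zeta$, this implies $\Delta\le D_{\kappa_N}$. So $\mathbb E_ve^{\beta\Delta}\le(1+\rho_0)/2$, and $P\Psi\le\frac12(1+\rho_0)\Psi$ in this region.

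**Upper region.** Let $v\in[v_0,\bar v]$ and $L'=\bar v-v_0+1$. Consider proposals $\zeta\in[-L'-1,-L']$, which land at or below $v_0-1$. By (ii), with probability bounded below uniformly in $v$ and large $N$, the first $m$ values $X_i$ are so small that the upper endpoint of $I_1$ is at most $\frac12e^{-L'-1}$.

Since $M\in I_1$, we then have $(1-e^{-\zeta})M-\zeta\ge1/2$. The log prior ratio is bounded on this compact range, so for large $N$ the proposal is accepted. Hence $P\Psi\le\rho_2\Psi$ in this region, with $\rho_2<1$ independent of $N$.

**Lower region.** For $v\le\underline v_N$ we have $P\Psi(v)\le e^{\beta(\underline v_N-v_0)}\,\mathbb Ee^{\beta|\zeta|}$.

Together, the three bounds give $P\Psi\le\rho\Psi+C'e^{\beta\underline v_N}$, with $\rho<1$ and $C'$ independent of $N$. Iterating,
$$
\mathbb E\,\Psi(v_t)\le\rho^t+\frac{C'e^{\beta\underline v_N}}{1-\rho}.
$$
Since $\sigma^{2\beta}\le e^{\beta\bar v}\Psi(v)$, the theorem follows with $\delta_N=O(e^{\beta\underline v_N})$. ∎
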